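# On Non-monotone Losses for Multivariate Location: Dimension-Free Maxbias, Maximal Breakdown Point and Full Normal Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A suitable loss function gives a multivariate S-estimator a 50% breakdown point and an efficiency close to 100%, but no nondecreasing loss keeps its bias under control in high dimensions. We show that the obstacle disappears for a constrained M-estimator whose loss first rises and then falls below its value at zero. We minimize this loss of the Mahalanobis distances, discard the points outside the fitted ellipsoid, and average the rest. Under a small-ball condition and a tail condition on univariate projections, the maximum bias of this mean is bounded independently of the dimension. No symmetry and no knowledge of the covariance matrix are needed. For small contamination fractions one ellipsoid suffices, and with matching tuning the bound has minimax order. For any fraction bounded away from 1/2, the number of ellipsoids is bounded independently of the dimension. The estimator is affine equivariant and has the maximal finite sample breakdown point. If one tuning constant grows logarithmically with the sample size, it is also fully efficient at the normal model, with the same bias bound.

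**Keywords:** Breakdown point, Efficiency, Mahalanobis distance, Maximum bias, Multivariate location and scatter.

# 1 Introduction

The most common robust analysis of a multivariate sample $x_1,\dots,x_n\in\mathbb R^p$ fits an ellipsoid by optimizing a function of the Mahalanobis distances. It then discards the points with large distances and applies classical estimators to the others. For example, an S-estimator (Davies 1987) minimizes $\det V$ subject to

$$\frac1n\sum_{i=1}^n\rho_0\Big(\sqrt{(x_i-t)^tV^{-1}(x_i-t)}\Big)\le\frac12, \tag{1.1}$$

where $\rho_0$ increases from 0 to 1.

Hössjer (1992) showed that S-estimators of regression with a 50% breakdown point have a normal efficiency of at most 33%. Croux, Dehon and Yadine (2010) found that, for multivariate location with $p\ge2$, a suitable loss brings the efficiency arbitrarily close to 100%. They left open the maximum bias (maxbias) of estimators that combine high efficiency and high breakdown.

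The evidence on that question is discouraging. Monotone M-estimators break down at $1/(p+1)$ (Maronna 1976). The bias of high breakdown estimators built on distances grows quickly with $p$ (Yohai and Maronna 1990; Rocke 1996; Maronna and Yohai 2017). Even the true Mahalanobis distances do not help: a cluster at distance $\sqrt p$ from the center looks typical, and a fraction $\varepsilon$ of such points moves the trimmed mean by about $\varepsilon\sqrt p$.

We ask whether the choice of the loss can remove this dependence on the dimension, as it removed the limit on the efficiency. It can, if the loss is not required to be monotone. We use a tent-shaped loss under which a remote point costs *less* than a central one, together with the constraint that the ellipsoid covers half of the data. This differs from the proposal of Rocke (1996), where the weights are non-monotone but the loss is nondecreasing.

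Suppose that the univariate projections of the model satisfy the small-ball and tail conditions (B1) and (B2) below. Our main result is that, for small $\varepsilon$, the ordinary mean of the points inside the fitted ellipsoid has a maxbias bounded independently of $p$. At the normal model the bound is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$. Trimming by an S-estimator (1.1) can instead produce a bias exponential in $\varepsilon\sqrt p$. Repeating our trimming step a bounded number of times extends the dimension-free bound to all $\varepsilon$ up to any fixed level below 1/2. Neither the breakdown point nor the normal efficiency has to be sacrificed.

Dimension-free bias has been obtained before by two other routes.

* The first examines all univariate projections. See Adrover and Yohai (2002), Chen, Gao and Ren (2018), Lugosi and Mendelson (2021), and Depersin and Lecué (2021).
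* The second repeatedly downweights points using the spectrum of a moment matrix. See Diakonikolas et al. (2019), and Dunagan and Vempala (2004) for an early form of iterated outlier removal. Dong, Hopkins and Li (2019) use positive semidefinite quadratic scores for this purpose. Dalalyan and Minasyan (2022) combine a nearly minimax error, high breakdown and efficiency for normal data, with equivariance under similarities.

To our knowledge, no dimension-free bound has been published for trimming by an affine equivariant fit that minimizes a loss of its own Mahalanobis distances.

Several of our ingredients are borrowed. The constrained criterion follows Kent and Tyler (1996), the added constant coordinate follows Kent and Tyler (1991), and the final step is the reweighting studied by Lopuhaä and Rousseeuw (1991). The accounting for repeated trimming is the usual one for the spectral methods above. The new ingredients are the loss and the moment inequality that it forces on the retained outliers (Lemma 3).

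Section 2 defines the estimator and gives a benchmark for monotone losses. Section 3 states the main theorems, and Section 4 applies them to specific models and to normal samples. Section 5 treats the scatter matrix. The proofs are in the Appendices.

# 2 Notations and preliminary results

The model $F$ is a distribution on $\mathbb R^p$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$. It may be an empirical distribution. Write $\|v\|_\Sigma=(v^t\Sigma^{-1}v)^{1/2}$, and let $|K|$ be the total mass of a measure $K$.

The neighborhood $\mathcal N_\varepsilon(F)$ consists of the probability distributions

$$H=F'+K,\qquad 0\le F'\le F,\quad K\ge0,\quad |K|\le\varepsilon. \tag{2.1}$$

It contains the mixtures $(1-\varepsilon)F+\varepsilon Q$. For an empirical $F$, it contains all samples obtained by replacing at most $\varepsilon n$ points.

We impose two conditions, for every affine function $\ell$ with $E_F\ell^2=1$:

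**(B1)** $F(\ell^2<2b)\le\Delta/8$.

**(B2)** $E_F(\ell^2-\kappa)_+\le\eta\kappa$.

The first limits the mass near a hyperplane. The second is a uniform integrability condition, related to the resilience of Steinhardt, Charikar and Valiant (2018). Some restriction is needed: if only a finite covariance is assumed, no estimator has a bounded error in $\|\cdot\|_\Sigma$ at $\varepsilon=1/(p+1)$, for $p>3$ (Chen and Cherapanamjeri 2023).

The estimator uses these four constants, a coverage $\beta$ and a level $k$. We assume:

**(A)** $0<\Delta\le1/2$, $\ 1/2\le\beta\le1-\Delta$, $\ 0<b\le1\le\kappa$, $\ 0<\eta\kappa\le(b\Delta/40)^2$, and $k\ge3/(b\eta)$.

Put

$$r=\frac{2\kappa k}{b},\qquad M=\frac{b\Delta^2k}{48\eta},\qquad \tau=\frac{3\eta}{\Delta},\qquad \gamma_0=\frac{4r}{M}=\frac{384\,\eta\kappa}{(b\Delta)^2}<\frac14. \tag{2.2}$$

The *tent loss* is

$$\rho(z)=\begin{cases}M-r+z&\text{if }0\le z\le r,\\ M(2-z/r)&\text{if }r\le z\le2r,\\ 0&\text{if }z\ge2r.\end{cases} \tag{2.3}$$

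Let $d=p+1$ and $\tilde x=(x^t,1)^t$. For a $d\times d$ matrix $A$, put $Z_A(x)=\tilde x^tA\tilde x/d$. If $A$ is positive definite, then

$$d\,Z_A(x)=a+(x-t)^tV^{-1}(x-t)$$

for unique $a>0$, $t$ and positive definite $V$, and $\det A=a/\det V$. Thus $Z_A$ is a shifted and rescaled squared Mahalanobis distance.

**Definition.** A *pass* applied to a measure $H$ chooses a positive definite $A$ minimizing

$$L(A)=\int\rho(Z_A)\,dH-\frac1d\log\det A\qquad\text{subject to}\qquad H(Z_A\le k)\ge\beta. \tag{2.4}$$

It then restricts $H$ to the ellipsoid $\{Z_A\le r\}$. If the discarded mass exceeds $\tau$, another pass is applied to the restricted measure, without renormalizing it. Otherwise the procedure stops. The *tent estimator* $(\hat\mu,\hat\Sigma)$ is the mean and covariance matrix of the final restricted measure, after normalization.

Matrices satisfying the constraint in (2.4) are called feasible. All results hold for every choice of minimizers. An affine transformation of the data changes $L$ only by a constant, so the set of possible outputs is affine equivariant. On $[0,r]$ the criterion agrees with the negative normal log-likelihood, up to constants.

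For comparison, we record what monotone losses do. The proof is a volume comparison, in the spirit of the point mass calculations of Yohai and Maronna (1990) and Rocke (1996).

**Proposition 1.** *Let $\rho_0$ be continuous and nondecreasing, with $\rho_0(0)=0$ and $\rho_0(\infty)=1$. Let $p\ge2$ and $0<\varepsilon<1/2$ satisfy $R:=p^{-1}\exp(\varepsilon\sqrt p/8)\ge1$. Take $H=(1-\varepsilon)N(0,I)+\varepsilon\delta_z$ with $\|z\|=R$, and any solution of the S-problem (1.1) at $H$. Every cutoff on the resulting distances that keeps two thirds of the normal component also keeps $z$. The trimmed mean then has norm at least $\varepsilon R-1$.*

The loss may depend on $p$. In particular, the proposition covers the optimal 50% breakdown losses of Croux et al. (2010).

# 3 Estimators of Location with Dimension-Free Maxbias

The following theorem is the main result.

**Theorem 1.** *Assume (A), and let $F$ satisfy (B1) and (B2). Let $0\le\varepsilon\le1-\beta-\Delta$ and $H\in\mathcal N_\varepsilon(F)$.*

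*(i) The tent estimator exists at $H$ and uses at most $1+\varepsilon/(4\eta)$ passes. If $\varepsilon\le4\eta$, it uses exactly one.*

*(ii) There is a constant $C$, depending only on $b$ and $\Delta$, such that*

$$\|\hat\mu(H)-\mu\|_\Sigma\le C(\varepsilon+\eta)\sqrt\kappa. \tag{3.1}$$

Neither $p$ nor $k$ appears in (3.1), and the estimator does not use $\varepsilon$. With $\beta=1/2$, one estimator covers all $\varepsilon\le1/2-\Delta$.

The mechanism is as follows. A monotone loss rewards the ellipsoid for stretching toward outliers. The tent loss rewards it for becoming thin in any direction that separates them from the good points. At the minimum, no further thinning is profitable. Averaging this fact over all amounts of thinning bounds a moment of the retained outliers in every direction at once. The fitted ellipsoid serves to separate the data, and need not resemble $\Sigma$.

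For $\varepsilon=\eta$, the bound has the best possible order over the class of models considered. This follows from the usual two-point argument.

**Proposition 2.** *There are absolute constants $c,C>0$ with the following property. Assume (A), $b\le c\Delta^2$ and $\kappa\ge C\log(1/\eta)$. For every location functional $\mu^*$ there are a model $F$ satisfying (B1) and (B2), and $H\in\mathcal N_\eta(F)$, such that $\|\mu^*(H)-\mu\|_\Sigma\ge\eta\sqrt\kappa/12$.*

We next consider the breakdown point and the behavior at clean data.

**Theorem 2.** *Assume (A).*

*(i) Let $n\ge p+1$ and $\beta=\lfloor(n+p+1)/2\rfloor/n$. At every sample in general position, the replacement breakdown point of $(\hat\mu,\hat\Sigma)$ is $\lfloor(n-p+1)/2\rfloor/n$. This is the largest value possible for an affine equivariant estimator of location and scatter. The restriction $\beta\le1-\Delta$ is not needed here.*

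*(ii) Let $F$ satisfy (B1) and (B2), and suppose that $\|x-\mu\|_\Sigma^2\le kp/2$ on its support. Then nothing is discarded at $H=F$, and $(\hat\mu,\hat\Sigma)=(\mu,\Sigma)$.*

For an empirical $F$, part (ii) says that the estimator equals the sample mean and covariance matrix exactly. Increasing $k$ weakens the condition on the support and costs nothing in (3.1).

# 4 Illustrations

Carbery and Wright (2001, Theorem 8) proved that, for a log-concave $F$ and a polynomial $q$ of degree at most $j$ with $E_Fq^2=1$,

$$F(|q|\le s)\le Cj\,s^{1/j}\qquad(s>0), \tag{4.1}$$

with $C$ absolute. Hence all log-concave models, including the normal, satisfy (B1) with $b=c\Delta^2$.

For (B2) it suffices to integrate a tail bound for $\ell$. The tails are subgaussian at the normal model and exponential at log-concave models. If $E_F|\ell|^\nu\le m_\nu$ for some $\nu>2$, then $E_F(\ell^2-\kappa)_+\le m_\nu\kappa^{1-\nu/2}$. Table 1 lists the resulting values of $\kappa$. In every case $\eta\kappa\to0$ as $\eta\to0$, so (A) can be met with constants that do not depend on $p$.

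*Table 1: Orders of $\kappa$ and of the maxbias bound for one pass, with $\eta=\varepsilon$ small.*

| Model | $\kappa$ | Bound on the maxbias of $\hat\mu$ |
|---|---|---|
| Normal | $\log(1/\varepsilon)$ | $\varepsilon\sqrt{\log(1/\varepsilon)}$ |
| Log-concave | $\log^2(1/\varepsilon)$ | $\varepsilon\log(1/\varepsilon)$ |
| (B1) and bounded moments of order $\nu>2$ | $\varepsilon^{-2/\nu}$ | $\varepsilon^{1-1/\nu}$ |

The theorems are deterministic, so they apply to any sample that satisfies the conditions. For normal data, a sample size proportional to $p$ is enough.

**Corollary 1.** *There are absolute constants $c_1,c_2,C_1,C_2>0$ with the following property. Fix $0<\varepsilon_0<1/2$, and put*

$$\Delta=\frac{1-2\varepsilon_0}{4},\quad b=c_1\Delta^2,\quad \kappa=C_1\log\frac1\eta,\quad k=\frac3{b\eta}+24\log n,\quad \beta=\frac{\lfloor(n+p+1)/2\rfloor}{n},$$

*with $\eta$ small enough for (A). Let $x_1,\dots,x_n$ be independent $N(\mu,\Sigma)$, where $n\ge C_2\,p\,\eta^{-1}\log(1/\eta)$. With probability at least $1-1/n-C_2e^{-c_2\eta n}$, both of the following hold.*

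*(i) At the clean sample, $(\hat\mu,\hat\Sigma)$ is the maximum likelihood estimator.*

*(ii) For every $\varepsilon\le\varepsilon_0$ and every replacement of at most $\varepsilon n$ observations,*

$$\|\hat\mu-\bar x\|_\Sigma\le C(\varepsilon+\eta)\sqrt{\log(1/\eta)},$$

*where $\bar x$ is the mean of the clean sample and $C$ depends only on $\varepsilon_0$.*

For fixed $p$ and $\eta$, the probability tends to one as $n\to\infty$. The same estimator therefore has a normal efficiency of exactly 100%, the maximal breakdown point, and a location bias bounded uniformly in $n$ and $p$.

# 5 Discussion

The argument also controls the covariance matrix of the retained points.

**Theorem 3.** *Under the assumptions of Theorem 1, the matrix $S=\Sigma^{-1/2}\hat\Sigma(H)\Sigma^{-1/2}$ satisfies $S\succeq bI$ and*

$$\|S-I\|_{\rm op}\le C\kappa\,\big(\varepsilon+\eta\log(dk)\big)\,(dk)^{4\gamma_0},$$

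*where $C$ depends only on $b$ and $\Delta$.*

This bound depends on $p$. For the models of Table 1, however, its exponent $4\gamma_0$ becomes arbitrarily small as $\eta$ decreases. At the normal model the dependence can be removed by treating second moments as means, a device also used by Diakonikolas et al. (2019).

**Corollary 2.** *Let $F=N(\mu,\Sigma)$. Apply the passes to the vector of all monomials of degrees one and two in $x$. Use $b=c\Delta^4$ and $\kappa=C\log^2(1/\eta)$, for suitable absolute constants, and assume (A). Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance matrix of the retained $x$. Then, for $\varepsilon\le1-\beta-\Delta$ and $H\in\mathcal N_\varepsilon(F)$,*

$$\|\hat\mu-\mu\|_\Sigma+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm Frob}\le C_\Delta(\varepsilon+\eta)\log(1/\eta),$$

*where $C_\Delta$ depends only on $\Delta$.*

The results have three limitations. First, the constants were chosen for short proofs and are far too conservative for practical tuning. In particular, the range $\varepsilon\le4\eta$ in which one pass is guaranteed is very small, although it does not shrink with $p$. Second, the theorems concern global minimizers of a nonconvex criterion, as for S-estimators, and we give no fast algorithm. Third, at the normal model itself, depth medians have a bias of order $\varepsilon$, without our logarithmic factor.

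We do not know whether a single pass, with some other loss, can give a dimension-free maxbias for all $\varepsilon<1/2$.

# A Appendix

Throughout this Appendix we assume (A), (B1), (B2) and $\varepsilon\le1-\beta-\Delta$. By equivariance we take $\mu=0$ and $\Sigma=I$, so that $E_F\tilde x\tilde x^t=I$.

Let $\mathcal Y$ be the set of functions $y(x)=\tilde x^tP\tilde x$ with $P\succeq0$ and $\operatorname{tr}P=1$. For a nonzero $A\succeq0$, put $m_A=\operatorname{tr}(A)/d$. Then $Z_A/m_A\in\mathcal Y$.

**Lemma 1.** *Every $y\in\mathcal Y$ satisfies*

$$E_Fy=1,\qquad F(y\le b)\le\Delta/4,\qquad E_F(y-\kappa)_+\le\eta\kappa,\qquad F(y>2\kappa)\le\eta.$$

*Proof.* By the spectral theorem, $y$ is a convex combination of functions $\ell^2$ with $E_F\ell^2=1$. This gives the first claim and, by convexity, the third. The fourth follows from the third by Markov's inequality. Finally, convexity gives

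$$F(y\le b)\le E_F(2-y/b)_+\le\sup_\ell E_F(2-\ell^2/b)_+\le2\sup_\ell F(\ell^2<2b)\le\Delta/4.\qquad\square$$

The next two lemmas concern one pass, applied to a measure of the form

$$H=F'+K,\quad 0\le F'\le F,\quad |F'|\ge\beta+\tfrac34\Delta,\quad K\ge0,\quad |K|\le\varepsilon,\quad |H|\le1. \tag{A.1}$$

Put $T=k\Delta/2$. The first lemma shows that if a pass discards little, then its constraint is far from binding.

**Lemma 2.** *Let $H$ satisfy (A.1).*

*(i) Every feasible $A$ has $m_A<k/b$ and $F(Z_A>r)\le\eta$. Problem (2.4) has a solution.*

*(ii) Let $A$ be a solution with $H(Z_A>r)\le\tau$. Then $A+sdP$ is feasible for all $0\le s\le T$ and all $P\succeq0$ of trace one.*

*Proof.* (i) Feasibility and $\beta\ge1/2$ give $F(Z_A\le k)\ge\beta-\varepsilon\ge\Delta$. By Lemma 1, $k/m_A>b$. Hence $r/m_A>2\kappa$, and $F(Z_A>r)\le\eta$.

The matrices $e^{-u}I$ with $u\ge0$ are feasible, since $F(Z_I>k)\le1/k\le3\Delta/4$. The map $A\mapsto H(Z_A\le k)$ is upper semicontinuous, so the positive semidefinite matrices satisfying the constraint form a closed set. By the bound on $m_A$, this set is compact. The criterion $L$ is continuous at its positive definite members and tends to infinity as $\det A\to0$. A minimizer therefore exists.

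(ii) We have $\rho(z)\le\rho(0)+z\mathbf 1\{z\le2r\}$. Also, for every $z\ge0$,

$$\int_0^\infty e^{-u}z\,\mathbf 1\{e^{-u}z\le2r\}\,du\le2r.$$

Averaging $L(A)\le L(e^{-u}I)$ over $u\in[0,2\sqrt r]$ gives

$$L(A)\le\rho(0)|H|+2\sqrt r.$$

In the other direction, $\rho(z)\ge\rho(0)+z\mathbf 1\{z\le r\}-M\mathbf 1\{z>r\}$. By the arithmetic-geometric mean inequality, $d^{-1}\log\det A\le\log m_A\le\log r\le\sqrt r$. Consequently

$$\int Z_A\mathbf 1\{Z_A\le r\}\,dH\le3\sqrt r+M\tau. \tag{A.2}$$

By (2.2), $M\tau=b\Delta k/16$. By (A), $r\le b\Delta^2k/(800\eta)\le(b\Delta k)^2/2400$, so $3\sqrt r\le b\Delta k/16$. The left side of (A.2) is at least

$$b\,m_A\,F'(bm_A<Z_A\le r)\ge b\,m_A\big(|F'|-\Delta/4-\eta\big)\ge b\,m_A/2.$$

Hence $m_A\le k\Delta/4$.

With $y=\tilde x^tP\tilde x$ we have $Z_{A+sdP}=Z_A+sy$. For $s\le T$, Markov's inequality gives

$$H(Z_A+sy\le k)\ge|F'|-\frac{m_A+s}{k}\ge\beta.\qquad\square$$

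The next lemma is the central step. The integral in its proof is the one in Marchaud's formula for a fractional derivative.

**Lemma 3.** *In the situation of Lemma 2(ii), let $G$ be the restriction of $K$ to $\{Z_A\le r\}$. Let $\gamma_0\le\gamma\le1/2$ and $\alpha=1-\gamma$. Then, for every $y\in\mathcal Y$,*

$$\int y^\alpha\,dG\le4\Big(\frac rT\Big)^\alpha\Big(\varepsilon+\frac{T}{\gamma M}\Big),\qquad\text{where}\quad\frac rT=\frac{4\kappa}{b\Delta},\quad\frac TM=\frac{24\eta}{b\Delta}. \tag{A.3}$$

*Moreover,*

$$\frac1{\lambda_{\min}(A)}\le1+\sup_{y\in\mathcal Y}\int y\,dG. \tag{A.4}$$

*Proof.* Write $Z=Z_A$ and $y=\tilde x^tP\tilde x$. By Lemma 2(ii) and the minimality of $A$, for $0<s\le T$,

$$0\le\frac1d\log\frac{\det(A+sdP)}{\det A}\le\int\big[\rho(Z+sy)-\rho(Z)\big]\,dH. \tag{A.5}$$

Define

$$\varphi(u)=\begin{cases}\min(u,r)&\text{if }0\le u<2r,\\ -(M-r)&\text{if }u\ge2r.\end{cases}$$

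For $u\ge0$, the increment $\rho(z+u)-\rho(z)$ is always at most $u$. If $z>r$, it is at most 0. If $z\le r$, it is at most $\varphi(u)$, because $\rho(z)\ge M-r$, $\rho\le M$, and $\rho$ vanishes beyond $2r$. We use the first bound for $F'$ and the other two for $K$. Then (A.5) yields

$$0\le s+\int\varphi(sy)\,dG\qquad(0<s\le T). \tag{A.6}$$

Direct integration gives

$$\int_0^\infty\varphi(u)u^{-1-\alpha}\,du=\frac{r^{-\alpha}}{\alpha}\Big(\frac r\gamma-2^{-\alpha}M\Big)\le-\frac{Mr^{-\alpha}}{4\alpha},$$

where we used $r/\gamma\le M/4$. Substituting $u=sy$, and using $\varphi\ge-M$ on the range $s>T$, we obtain

$$\int_0^T\varphi(sy)s^{-1-\alpha}\,ds\le-\frac{M}{4\alpha}\Big(\frac yr\Big)^\alpha+\frac{MT^{-\alpha}}{\alpha}.$$

Now integrate (A.6) against $s^{-1-\alpha}ds$ over $(0,T)$. Fubini's theorem applies because $G$ has bounded support and $|\varphi(u)|\le Mu/r$. The result is

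$$\frac{M}{4\alpha r^\alpha}\int y^\alpha\,dG\le\frac{T^{1-\alpha}}{\gamma}+\frac{\varepsilon MT^{-\alpha}}{\alpha},$$

which implies (A.3).

For (A.4), take $P=vv^t$, where $v$ is a unit eigenvector of $A$ for $\lambda=\lambda_{\min}(A)$. By (A.5),

$$\frac1d\log(1+sd/\lambda)\le s\int y\,\mathbf 1\{Z\le r\}\,dH\le s\Big(1+\int y\,dG\Big).$$

Divide by $s$ and let $s\downarrow0$. $\square$

# B Appendix

*Proof of Theorem 1.* (i) The initial measure satisfies (A.1), since $|F'|\ge1-\varepsilon\ge\beta+\Delta$.

Suppose that the first $j$ passes were applied to measures satisfying (A.1), and that each discarded more than $\tau$. By Lemma 2(i), each removed at most $\eta$ from $F'$. Each therefore removed more than $\tau-\eta\ge2\eta/\Delta\ge4\eta$ from $K$. It follows that

$$j\eta\le\varepsilon\Delta/2\le\min(\varepsilon,\Delta)/4.$$

Thus (A.1) still holds, and the next pass is well defined. By induction, the procedure stops after at most $1+\varepsilon/(4\eta)$ passes. If $\varepsilon\le4\eta$, it stops after the first.

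(ii) Write the final measure as $H^*=F^*+G$, where $F^*$ and $G$ are the retained parts of $F'$ and $K$. Since $k\le r$, we have $|H^*|\ge\beta\ge1/2$. Put $\bar\varepsilon=\varepsilon+\eta$ and $D=F-F^*$. By part (i), $|D|\le\varepsilon+\varepsilon/4+\eta\le2\bar\varepsilon$.

Let $\ell(x)=v^tx$ with $\|v\|=1$. By (B2),

$$\int\ell^2\,dD\le\kappa|D|+\eta\kappa\le3\bar\varepsilon\kappa. \tag{B.1}$$

Since $E_F\ell=0$, the Cauchy-Schwarz inequality gives $|\int\ell\,dF^*|=|\int\ell\,dD|\le\bar\varepsilon\sqrt{6\kappa}$.

Lemma 3 applies to the last pass. With $\gamma=1/4$ and $y=\ell^2$, it gives $\int|\ell|^{3/2}dG\le C\bar\varepsilon\kappa^{3/4}$. By Hölder's inequality,

$$\int|\ell|\,dG\le\varepsilon^{1/3}\Big(\int|\ell|^{3/2}\,dG\Big)^{2/3}\le C^{2/3}\,\bar\varepsilon\sqrt\kappa.$$

Add the two bounds, divide by $|H^*|$, and take the supremum over $v$. $\square$

*Proof of Theorem 3.* Keep the preceding notation, and let $A$ be the matrix of the last pass. Put $U=\sup_{y\in\mathcal Y}\int y\,dG$, which is finite, and $W=1+U$. On $\{Z_A\le r\}$, inequality (A.4) gives $y\le\|\tilde x\|^2\le Wdr$.

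Take $\gamma=\max\{\gamma_0,1/\log(dk)\}\le1/2$. By (A.3) and $T\le k$,

$$U\le(Wdr)^\gamma\sup_{y\in\mathcal Y}\int y^{1-\gamma}\,dG\le a\,(Wdk)^\gamma,\qquad a=\frac{4r}{T}\Big(\varepsilon+\frac T{\gamma M}\Big). \tag{B.2}$$

By (A), $1+a\le2+8\kappa/(b\Delta)\le k$. Thus $W\le k(Wdk)^{1/2}$, and so $W\le(dk)^3$. Substituting this in (B.2),

$$U\le a(dk)^{4\gamma}\le C\kappa\big(\varepsilon+\eta\log(dk)\big)(dk)^{4\gamma_0}.$$

For $\ell(x)=v^tx$ with $\|v\|=1$, we have

$$v^t\hat\Sigma v=\frac1{|H^*|}\int\ell^2\,dH^*-(v^t\hat\mu)^2.$$

By (B.1), $|\int\ell^2dH^*-1|\le U+3\bar\varepsilon\kappa$. Also $0\le1-|H^*|\le2\bar\varepsilon$, and $\|\hat\mu\|^2\le C\bar\varepsilon\kappa$ by Theorem 1. These estimates give the operator norm bound.

Finally, $v^t(x-\hat\mu)$ is an affine function whose second moment under $F$ is at least one. By (B1), $v^t\hat\Sigma v\ge2b(|F^*|-\Delta/8)$. Since $|F^*|\ge\beta+3\Delta/4-\eta$, this is at least $b$. $\square$

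*Proof of Theorem 2.* (i) Put $h=\beta n$, and replace at most $\lfloor(n-d)/2\rfloor$ points. At least $h$ original points remain, and any $h$ points of the new sample include $d$ original ones. The vectors $\tilde x_i$ of these $d$ points are linearly independent.

It follows that, in every pass, the feasible matrices are bounded by a constant that does not depend on the replacement. Each pass retains at least $h$ points, so small multiples of $I$ are feasible in the next pass. Minimizers therefore exist, as in Lemma 2.

Choose $\delta>0$ such that $Z_{\delta I}\le k$ at all original points. In the first pass $\delta I$ is feasible, so the minimizer satisfies $-d^{-1}\log\det A\le M-\log\delta$. As $A$ is bounded, its smallest eigenvalue is bounded away from zero. All points retained by the first pass thus lie in a fixed bounded set. Hence $\hat\mu$ and $\hat\Sigma$ are bounded.

The final set contains $d$ affinely independent original points, so the smallest eigenvalue of $\hat\Sigma$ is bounded away from zero. Breakdown therefore requires at least $\lfloor(n-d)/2\rfloor+1=\lfloor(n-p+1)/2\rfloor$ replacements. Davies (1987) showed that this many replacements suffice to break down any affine equivariant scatter estimator at a sample in general position.

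(ii) Standardize $F$. The identity matrix is feasible, and $Z_I\le k/2\le r/4$ on the support. Hence $L(I)=\rho(0)+1$.

Let $A$ be feasible, with eigenvalues $\lambda_i$. Let $A'$ be the positive part of $A-2I$, and put $m'=\operatorname{tr}(A')/d$. Then $Z_A\le r/2+Z_{A'}$ on the support. By Lemma 2(i), $\kappa m'\le\kappa m_A\le r/2$. Lemma 1 now gives

$$E_F(Z_A-r)_+\le E_F(Z_{A'}-\kappa m')_+\le\eta\kappa m'.$$

We have $\rho(z)\ge\rho(0)+z-(1+M/r)(z-r)_+$, and $(1+M/r)\eta\kappa=\eta\kappa+(b\Delta)^2/96\le1/4$. Therefore

$$L(A)-L(I)\ge\frac1d\sum_{i=1}^d\Big[\lambda_i-1-\log\lambda_i-\tfrac14(\lambda_i-2)_+\Big].$$

Since $\lambda-1-\log\lambda\ge(\lambda-2)_+/2$, the right side is positive unless $A=I$. Thus $I$ is the unique minimizer, and it discards nothing. $\square$

*Proof of Proposition 1.* Let $X\sim N(0,I)$ and $g(\sigma)=E\rho_0(\|X\|/\sigma)$. Differentiating the density of $X/\sigma$ gives

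$$\Big|\frac{dg}{d\log\sigma}\Big|=\Big|E\big[(\rho_0(\|X\|/\sigma)-\tfrac12)(p-\|X\|^2)\big]\Big|\le\sqrt{p/2}.$$

The assumption $R\ge1$ means $\varepsilon\sqrt p\ge8\log p$, which implies $2/p\le\varepsilon/100$. Choose $\sigma$ with $(1-\varepsilon)(g(\sigma)+2/p)=1/2$.

We may take $z=Re_1$. Consider $t=z$ and $V=\sigma^2\operatorname{diag}(p^2R^2,1,\dots,1)$. For an independent standard normal $\xi$, we have $P(|X_1-R|/(pR)>|\xi|)\le2/p$. The mean loss of the normal component is therefore at most $g(\sigma)+2/p$, and the loss of $z$ is zero. This pair is feasible. Every solution $(\hat t,\hat V)$ thus satisfies

$$\hat\sigma:=(\det\hat V)^{1/(2p)}\le\sigma\exp\big(\varepsilon/(8\sqrt p)\big).$$

Among sets of a given volume, the centered ball has the largest normal probability. Hence the mean loss of the normal component at the solution is at least

$$g(\hat\sigma)\ge g(\sigma)-\frac{\varepsilon}{8\sqrt2}\ge\frac1{2(1-\varepsilon)}-\frac\varepsilon{10}\ge\frac12.$$

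The constraint now forces the loss of $z$ to be at most $1/10$. As $\rho_0\le1$, at least $4/9$ of the normal component has a loss above $1/10$, and hence a larger distance than $z$. A cutoff that keeps two thirds of the normal component must keep $z$. The integral of $x_1$ over the retained set is then at least $\varepsilon R-1$, and the retained mass is at most one. $\square$

*Proof of Proposition 2.* Let $F_0=N(0,I)$ and $F_1=(1-\eta)F_0+\eta N(\theta e_1,I)$, with $\theta=\sqrt\kappa/4$. For a unit vector $u$, put $\ell_u=u^t\tilde x$. Its second moment under the shifted component is at most $2+\kappa/8$. Its second moment under $F_1$ therefore lies in $[1/2,2]$. So every affine $\ell$ normalized under $F_1$ equals $\lambda\ell_u$, with $1/2\le\lambda^2\le2$.

For $c$ small and $C$ large, (4.1) and the normal tail bound give

$$F_1(\ell^2<2b)\le F_0(\ell_u^2<4b)+\eta\le\Delta/8,$$

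$$E_{F_1}(\ell^2-\kappa)_+\le E_{F_0}(2\ell_u^2-\kappa)_++\eta(4+\kappa/4)\le\eta\kappa.$$

Thus $F_1$ satisfies (B1) and (B2), and so does $F_0$. The distribution $H=F_1$ belongs to both neighborhoods. The two means are at distance $\eta\theta$, and both covariance matrices are at most $2I$. One of the two errors is therefore at least $\eta\theta/(2\sqrt2)\ge\eta\sqrt\kappa/12$. $\square$

*Proof of Corollary 1.* Take $\mu=0$ and $\Sigma=I$. We verify the conditions for the empirical distribution $F_n$. We use the standard covariance, Vapnik-Chervonenkis and Gaussian concentration inequalities (Vershynin 2018, Chapters 4, 5 and 8).

Outside an event of probability $Ce^{-cn}$, the matrix $\int\tilde x\tilde x^tdF_n$ lies between $I/2$ and $2I$. We work on the complement of that event. Every affine $\ell$ normalized under $F_n$ then equals $\lambda\ell_u$, with $\|u\|=1$ and $1/2\le\lambda^2\le2$.

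Slabs have VC dimension of order $d$, and $\eta\le\Delta^2$. Outside an event of probability $Ce^{-c\eta n}$, their empirical and true probabilities therefore differ by at most $\Delta/16$. By (4.1),

$$F_n(\ell^2<2b)\le C\sqrt b+\Delta/16.$$

This gives (B1) for $c_1$ small.

For (B2), choose $a=C\sqrt{\log(1/\eta)}$ so that $E(|\ell_u|-a)_+^2\le\eta$ for all unit $u$. Put

$$f(u)=\Big(\int(|\ell_u|-a)_+^2\,dF_n\Big)^{1/2}.$$

For fixed $u$, this is an $n^{-1/2}$-Lipschitz function of the sample, with mean at most $\sqrt\eta$. Hence $P(f(u)>2\sqrt\eta)\le e^{-n\eta/2}$. The function $f$ is also $\sqrt2$-Lipschitz in $u$. Take a union bound over a $\sqrt\eta$-net of the sphere with at most $(3/\sqrt\eta)^d$ points. It shows that $\sup_uf(u)\le4\sqrt\eta$, outside an event of probability $e^{-c\eta n}$. Since $(\ell^2-8a^2)_+\le8(|\ell_u|-a)_+^2$, condition (B2) holds for every $\kappa\ge\max(8a^2,128)$.

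The condition on $n$ gives $\beta\le1/2+\Delta$, so $\varepsilon_0\le1-\beta-\Delta$. Theorem 1 applied to $F_n$ proves (ii), because the sample covariance matrix is at most $2I$.

Finally, $P(\chi_p^2>2p+3u)\le e^{-u}$ for $u>0$. Outside a further event of probability $1/n$, all classical squared distances in the sample are therefore at most $2(1+2p+6\log n)\le kp/2$. Theorem 2(ii) proves (i). $\square$

*Proof of Corollary 2.* An affine transformation of $x$ induces an affine transformation of the vector of monomials, so we may take $F=N(0,I)$. The decomposition (2.1) is preserved by the map to monomials. Affine functions of the monomials are the polynomials $q$ of degree at most two.

If $E_Fq^2=1$, then (4.1) holds with $j=2$, and $F(|q|>s)\le Ce^{-cs}$ (Janson 1997, Theorem 6.7). Hence (B1) and (B2) hold with the stated constants. By Theorem 1, the retained mean of every such polynomial differs from $E_Fq$ by at most $\zeta\,(\operatorname{Var}_Fq)^{1/2}$, where $\zeta=C_\Delta(\varepsilon+\eta)\log(1/\eta)$.

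Linear polynomials give $\|\hat\mu\|\le\zeta$. The polynomials $x^tPx$, with $P$ symmetric and $\|P\|_{\rm Frob}=1$, have variance 2. They give

$$\|\hat\Sigma+\hat\mu\hat\mu^t-I\|_{\rm Frob}\le\sqrt2\,\zeta.$$

In particular, $\|\hat\mu\|^2\le\min(\zeta^2,1+\sqrt2\,\zeta)\le3\zeta$. Hence $\|\hat\Sigma-I\|_{\rm Frob}\le5\zeta$. $\square$
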